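# Coarsening Bias and Graph Distance in Mediation, Front-Door and Back-Door Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal identification formulas are often evaluated after several continuous variables have been cut into bins of width $w$. Ou and Nabi (2026) bound the resulting coarsening error by $O(w)$ for one mediator, and give a correction with error $O(w^2)$ for one or two. We ask how the error depends on where the discretized variables lie in the causal graph. We treat mediation, front-door and back-door functionals in hidden-variable DAGs where the outcome has no hidden parent, apart from the front-door confounder. For positive smooth densities on a cube and a smooth outcome regression, the *uncorrected* error is $O(w^{2\kappa})$, with an explicit leading coefficient. Here $\kappa$ is the least number of discretized non-colliders on an indirect path between exposure and outcome. The corrected functional keeps an error of order $w^2$ unless a curvature term vanishes, so it can be far more biased once $\kappa\ge2$. Suppose also that every discretized variable has a directed path to the outcome that avoids the exposure. Then the order $w^{2\kappa}$ is attained on every graph, and under the derivative bounds we use, no method based on the coarsened data has a better worst-case order. In the same setting, the best grid with $N$ cells has worst-case error of order $N^{-2/\nu}$, where $\nu$ is the size of a minimum cut.

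## 1 Introduction

Many causal analyses involve several continuous variables that act on one another. A treatment may change diet, which changes body mass, which changes blood pressure. A convenient analysis groups each variable into categories and applies the discrete identification formula to the cross-classification. Conditioning on a category does not fully block a path through the underlying variable, so this changes the estimand.

Residual bias from grouping has a long history. Cochran (1968) quantified it for subclassification on one confounder. Iacus et al. (2011) bound it through the widths of the cells, and Ogburn and VanderWeele (2013) give conditions under which coarse adjustment is better than none. Liu (2026) decomposes it and develops a sensitivity analysis. Ou and Nabi (2026) study it for mediation and front-door functionals. They prove a first-order bound assuming only a smooth outcome regression, and reach second order by evaluating the regression at within-bin means. For two ordered mediators, their bound for the corrected functional is $O(w_1^2+w_2^2)$.

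Such bounds suggest that each further discretized variable adds to the error. We show that along a path the errors multiply. In the graph $A\to M_1\to M_2\to Y$ with smooth densities, the uncorrected error is $O(w_1^2w_2^2)$. For a general graph, it is bounded by a constant times the largest such product over the paths between exposure and outcome (Theorem 3.2). We compute its leading term (Theorem 3.3) and show that the within-bin mean correction loses the multiplicative structure (Lemma 4.1). We then prove a converse. On every graph satisfying an ancestry condition, two laws with bounded derivatives can generate identical coarsened data while their targets differ by the order of that largest product (Theorem 5.1). This determines how bins should be allocated and how many root-$n$ estimation requires.

The closest mathematical work is in statistical mechanics. Covariances of weakly dependent fields are bounded by sums over walks (Föllmer, 1982; Menz, 2014). Van Enter et al. (2011) show that a spin system confined to fine bins is weakly dependent in this sense. Jahnel and Külske (2014) deduce that the effect of fine discretization on covariances decays exponentially with distance. Part (b) of Theorem 3.2 is a bound of this known type. What we add is the exact order and coefficient for causal functionals, a bound with no smallness condition on the bins, and the matching limit on identification. The converse adapts the parity construction of Shpitser and Pearl (2006).

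## 2 Target estimands

We observe an exposure $A\in\{a_0,a_1\}$, an outcome $Y$, baseline covariates $C$ that are left intact, and variables $M=(M_1,\dots,M_p)\in[0,1]^p$ that will be discretized. The $M_i$ may be mediators or confounders. Both exposure levels have positive probability given $C$. Suppressing $c$ where possible, write

$$
\mu(m)=\mathbb E(Y\mid M=m,A=a_1,C=c),\qquad f_j(m)=p(m\mid A=a_j,C=c),\qquad r=f_0/f_1 .
$$

Following Ou and Nabi, we build the targets from

$$
\theta(c)=\int\mu(m)f_0(m)\,dm .
$$

They are

$$
\begin{aligned}
\psi&=\mathbb E\{\theta(C)\},\\
\gamma&=\mathbb E\{\mathbb I(A=a_0)Y+\mathbb I(A=a_1)\theta(C)\},\\
\beta&=\mathbb E\{\mathbb I(A=a_1)Y+\mathbb I(A=a_0)\theta(C)\}.
\end{aligned}
$$

Let $\mathcal G$ be a DAG on $A$, $M$, $Y$ and some parentless hidden variables. The outcome has no children, and its parents are $A$ and some of the $M_i$. We assume that the law of $(A,M,Y)$ given $C=c$ is a margin of a law that factorizes according to $\mathcal G$.

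Under the usual causal assumptions, the targets have the following meanings.

- If $A$ has no parents, $\psi$ identifies $\mathbb E\{Y(a_1,M(a_0))\}$.
- If $A$ has no parents and $A\to Y$ is replaced by a hidden common cause of $A$ and $Y$, then $\gamma$ is the front-door formula for $\mathbb E\{Y(a_0)\}$. The replacement leaves the set of observed laws unchanged, so this case needs no separate treatment.
- If no $M_i$ is a descendant of $A$, $\beta$ is the back-door formula for $\mathbb E\{Y(a_1)\}$.

For distinct $u,v\in\{A,M_1,\dots,M_p\}$, write $u\sim v$ if they are joined by a path that avoids $Y$ and whose observed interior vertices are all colliders. This is adjacency in the augmented graph of Richardson (2003), formed without $Y$. Write $M_i\sim Y$ if $M_i\to Y$, and identify $M_i$ with its index. A *route* is a sequence $R=(i_1,\dots,i_k)$ of distinct indices with

$$
A\sim i_1\sim\cdots\sim i_k\sim Y .
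$$

We assume that a route exists, and define

$$
\kappa=\min_R|R|,\qquad \nu=\min\{|S|:S\subseteq\{1,\dots,p\}\text{ meets every route}\}.
$$

An *indirect path* is a path between $A$ and $Y$ in $\mathcal G$, with any edge directions, other than the edge $A\to Y$.

The following smoothness condition is in force throughout.

**(S)** For each $c$, the densities $f_0,f_1$ are positive and $C^2$ on $[0,1]^p$, and $\mu$ is $C^1$. Uniformly in $m$ and $c$,

$$
|\partial_i\log r|\le\rho_i,\qquad |\partial_i\mu|\le L_i,\qquad |\partial_i\partial_j\log f_0|,\ |\partial_i\partial_j\log f_1|\le H_{ij}\quad(i\ne j).
$$

**Lemma 2.1.**

*(a) The $M_i$ that are non-colliders on an indirect path form a route, and every route contains a route of this kind as a subset. Hence $\kappa$ is the least number of discretized non-colliders on an indirect path.*

*(b) We have $\partial_i\log r\equiv0$ unless $A\sim i$, and $\partial_i\mu\equiv0$ unless $i\sim Y$. For $i\neq j$, both $\partial_i\partial_j\log f_0$ and $\partial_i\partial_j\log f_1$ vanish unless $i\sim j$.*

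Appendix A.1 has the proof. We accordingly take $H$ symmetric with zero diagonal, and set $\rho_i$, $L_i$ and $H_{ij}$ to zero when the corresponding adjacency is absent.

Our lower bounds, but not our upper bounds, need one more condition.

**(G)** Every $M_i$ has a directed path to $Y$ that avoids $A$.

## 3 Coarsened estimands

Let $h$ cut the range of $M_i$ into $K_i\ge1$ intervals of length at most $w_i\le1$. Taking $K_i=1$ discards $M_i$. Products of these intervals are called *cells*. For a cell $\mathcal B$, put $g_{\mathcal B}=p(M\in\mathcal B\mid a_0,c)$. The coarsened functional and its error are

$$
\theta_h(c)=\sum_{\mathcal B}\mathbb E(Y\mid M\in\mathcal B,a_1,c)\,g_{\mathcal B},\qquad \Delta_h(c)=\theta_h(c)-\theta(c).
$$

Substituting $\theta_h$ for $\theta$ gives $\psi_h$, $\gamma_h$ and $\beta_h$, whose errors are at most $\sup_c|\Delta_h(c)|$. None of these definitions uses the graph.

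Ou and Nabi (2026, Remark 3.2) write $\Delta_h$ through within-bin covariances. We use a logarithmic version of their identity. Let $\mathrm{Cov}_{\mathcal B,\lambda}$ refer to the density on $\mathcal B$ proportional to $f_1r^\lambda$. Differentiating the mean of $\mu$ under this density with respect to $\lambda$ gives

$$
\Delta_h(c)=-\sum_{\mathcal B}g_{\mathcal B}\int_0^1\mathrm{Cov}_{\mathcal B,\lambda}(\log r,\mu)\,d\lambda. \tag{1}
$$

These covariances have a finite expansion in the spirit of Wright's (1934) path-tracing rule. Define sets of index sequences by $\mathcal W_0=\emptyset$ and

$$
\mathcal W_s=\mathcal W_{s-1}\cup\{(\mathbf j,s,\mathbf j'):\ \text{each of }\mathbf j,\mathbf j'\text{ is empty or in }\mathcal W_{s-1}\}.
$$

The set $\mathcal W_p$ is finite and contains every nonempty sequence of distinct indices. Consecutive entries of its members always differ.

**Lemma 3.1.** *Let $X$ have density proportional to $e^W$ on a compact box $\mathcal B\subset\mathbb R^p$, with $W\in C^2$. Suppose that $0\le\underline v_s\le\mathrm{Var}(X_s\mid X_{s+1},\dots,X_p)\le\overline v_s$ for every $s$. Then for each $\mathbf j=(j_1,\dots,j_k)\in\mathcal W_p$ there is a nonnegative measure $\zeta_{\mathbf j}$ on $\mathcal B^{k+1}$, with mass between $\prod_l\underline v_{j_l}$ and $\prod_l\overline v_{j_l}$, such that for all $F,G\in C^1$,*

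$$
\mathrm{Cov}\{F(X),G(X)\}=\sum_{\mathbf j\in\mathcal W_p}\int\partial_{j_1}F(x^0)\Big\{\prod_{l=1}^{k-1}\partial_{j_l}\partial_{j_{l+1}}W(x^l)\Big\}\partial_{j_k}G(x^k)\,d\zeta_{\mathbf j}. \tag{2}
$$

Appendix A.2 has the proof. When (2) is applied to (1), Lemma 2.1 removes every sequence that does not lead from $A$ to $Y$. Each entry of a remaining sequence contributes one within-bin variance.

**Theorem 3.2.** *Under (S), the following hold for every $h$ and $c$.*

*(a) With a constant $C_0$ depending only on $p$ and the bounds in (S),*

$$
|\Delta_h(c)|\le C_0\max_R\prod_{i\in R}w_i^2 .
$$

*(b) If all $w_i\le w$ and $q=w^2\|H\|_{\mathrm{op}}/4<1$, then*

$$
|\Delta_h(c)|\le\frac{w^2}{4}\,\|\rho\|_2\|L\|_2\,\frac{q^{\kappa-1}}{1-q}.
$$

*(c) If $\mathcal G$ consists of $A\to M_1\to\cdots\to M_p\to Y$ and $A\to Y$, then*

$$
|\Delta_h(c)|\le\rho_1L_p\prod_{i<p}H_{i,i+1}\prod_{i\le p}\frac{w_i^2}{4}.
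$$

Appendix A.3 has the proof. Part (b) has no explicit dependence on $p$, and it gives geometric decay in $\kappa$ at a fixed bin width. The next result identifies the leading term as the bins shrink.

**Theorem 3.3.** *Fix a law satisfying (S) and a value $c$. Give every variable $K$ bins of width $w=1/K$. As $K\to\infty$,*

$$
\Delta_h(c)=-\Big(\frac{w^2}{12}\Big)^{\kappa}\{D(c)+o(1)\},
$$

*where, summing over routes of length $\kappa$,*

$$
D(c)=\sum_{(i_1,\dots,i_\kappa)}\mathbb E\Big[\partial_{i_1}\log r\,\Big\{\prod_{l=1}^{\kappa-1}\partial_{i_l}\partial_{i_{l+1}}\log f_1\Big\}\,\partial_{i_\kappa}\mu\ \Big|\ a_0,c\Big]. \tag{3}
$$

*For every graph satisfying (G), some law in the model has infinitely differentiable $f_0,f_1,\mu$ and $D(c)\ne0$.*

The expansion is proved in Appendix A.4 and the last statement in Appendix A.7. For $p=1$, the theorem gives the familiar quadratic decay of grouping error under smooth densities.

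## 4 Debiased coarsened estimands

For two ordered mediators, Ou and Nabi (2026, Appendix B) replace each one in turn by its within-bin conditional mean. We write their construction for $p$ variables, all drawn under $a_0$. For a function $u$ of $m_{\le j}$, let

$$
\begin{aligned}
T_ju(m_{<j})&=\mathbb E\{u(m_{<j},M_j)\mid m_{<j},a_0,c\},\\
\widetilde T_ju(m_{<j})&=\sum_Iu(m_{<j},\bar m_{j,I})\,p(M_j\in I\mid m_{<j},a_0,c).
\end{aligned}
$$

Here $I$ ranges over the bins of $M_j$, and $\bar m_{j,I}=\mathbb E(M_j\mid M_j\in I,m_{<j},a_0,c)$. Then $\theta=T_1\cdots T_p\mu$, and the debiased functional is $\widetilde\theta_h=\widetilde T_1\cdots\widetilde T_p\mu$.

**Lemma 4.1.** *In the setting of Theorem 3.3, suppose $\mu\in C^2$, and let $\mu_j=T_{j+1}\cdots T_p\mu$. Then*

$$
\widetilde\theta_h(c)-\theta(c)=-\frac{w^2}{24}\sum_{j=1}^p\mathbb E\{\partial_j^2\mu_j(M_{\le j})\mid a_0,c\}+o(w^2). \tag{4}
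$$

Appendix A.5 has the proof. If $\kappa\ge2$ and the sum in (4) is nonzero, the correction multiplies the error by a factor of order at least $K^{2\kappa-2}$.

The two functionals treat a cell differently. The uncorrected one uses the within-cell distribution from the other exposure arm. That matters only if the difference between arms reaches a parent of $Y$, and it is damped at every variable on the way. The corrected one removes the within-bin variation, which incurs a Jensen gap at each variable whatever its position.

## 5 Identification and estimation from coarsened data

We now ask whether some other use of $(C,A,h(M),Y)$ could do better, possibly with knowledge of the graph. Fix $\Lambda>1$. Let $\mathcal P$ contain the laws in the model that satisfy (S) with all bounds at most $\Lambda$, and have $Y\in[0,1]$ and $\Lambda^{-1}\le f_0,f_1\le\Lambda$. For $\phi\in\{\psi,\gamma,\beta\}$, define

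$$
\mathrm{gap}(h)=\sup\{|\phi(P)-\phi(P')|:\ P,P'\in\mathcal P\text{ give the same law of }(C,A,h(M),Y)\}.
$$

Write $\omega(h)=\max_R\prod_{i\in R}K_i^{-2}$.

**Theorem 5.1.** *Assume (G). There are positive constants $c_1,c_2$, depending only on $p$ and $\Lambda$, such that for every choice of the $K_i$ and the cut points,*

$$
c_1\,\omega(h)\le\mathrm{gap}(h)\le2\sup_{P\in\mathcal P}|\phi_h(P)-\phi(P)|\le c_2\max_R\prod_{i\in R}w_i^2 .
$$

*If each variable has equal-width bins, all four quantities have order $\omega(h)$.*

Appendix A.6 has the proof. Thus the uncorrected formula with equal-width bins is optimal over $\mathcal P$ up to a constant, although it ignores the graph.

**Remark 5.2.** Condition (G) cannot simply be dropped. In $A\leftarrow M_1\to M_3\leftarrow M_2\to Y$, the pair $(1,2)$ is a route. Yet $A$ and $M_2$ are independent given $C$, so $\theta(c)=\mathbb E(Y\mid a_1,c)$ and the gap is zero.

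A limit on the number of bins per variable makes the distance $\kappa$ decisive. A limit on the total number of cells makes the cut size $\nu$ decisive.

**Corollary 5.3.** *Under (G), the infimum of $\mathrm{gap}(h)$ over grids with at most $N$ cells has order $N^{-2/\nu}$. This order is attained by giving $\lfloor N^{1/\nu}\rfloor$ equal-width bins to each variable in a smallest set that meets every route, and discarding the other variables.*

We finally add sampling error, for $n$ independent observations of $(C,A,h(M),Y)$.

**Corollary 5.4.** *Assume (G). Let $C$ range over a finite set $\mathcal C$, and restrict $\mathcal P$ by $p(a,c)\ge\epsilon$ for a fixed $0<\epsilon\le1/(2|\mathcal C|)$. Use equal-width bins with $\prod_iK_i\le n^{1-\delta}$ for a fixed $\delta>0$. Then*

$$
\inf_{\widehat\phi}\sup_{P\in\mathcal P}\big[\mathbb E_P\{\widehat\phi-\phi(P)\}^2\big]^{1/2}\asymp n^{-1/2}+\omega(h).
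$$

*The uncorrected plug-in estimator, based on cell means and proportions, attains this rate.*

Appendix A.8 proves both corollaries. With a common number of bins $K$, root-$n$ estimation over $\mathcal P$ therefore requires $K\gtrsim n^{1/(4\kappa)}$. When $p<4\kappa$, the choice $K\asymp n^{1/(4\kappa)}$ meets the restriction on cells and is sufficient. A chain of $p$ mediators needs order $n^{1/(4p)}$ bins per mediator. By comparison, making a nonzero leading term in (4) of size $n^{-1/2}$ takes order $n^{1/4}$ bins per mediator.

## 6 Examples

The table lists some small graphs, each of which also contains $A\to Y$. The last column assumes $K$ equal-width bins per variable.

| Graph | $\kappa$ | $\nu$ | Worst-case order |
|---|---|---|---|
| $p$ parallel mediators $A\to M_i\to Y$ | $1$ | $p$ | $K^{-2}$ |
| $A\to M_1\to M_2\to M_3\to Y$ | $3$ | $1$ | $K^{-6}$ |
| The same chain, with a hidden cause of $M_1,M_2$ | $2$ | $1$ | $K^{-4}$ |
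| The same chain, with a hidden cause of $M_1,M_3$ | $1$ | $1$ | $K^{-2}$ |
| Confounders $A\leftarrow M_1\to M_2\to Y$ | $2$ | $1$ | $K^{-4}$ |

Hidden confounding among the mediators leaves the identification formula intact, but it can lower the order of the coarsening error.

For an explicit law, take $a_0=0$, $a_1=1$, and a chain on $[0,1]^p$ with

$$
p(m_1\mid a)\propto e^{am_1},\qquad p(m_{j+1}\mid m_j)\propto e^{m_jm_{j+1}},\qquad\mu(m)=m_p^2 .
$$

Then $\partial_1\log r=-1$, and the mixed derivatives of the log densities along the chain equal one. Theorems 3.2(c) and 3.3 give

$$
|\Delta_h|\le\frac{2}{(4K^2)^p}\quad\text{for all }K,\qquad\Delta_h\sim\frac{2\,\mathbb E(M_p\mid a_0)}{(12K^2)^p}\quad\text{as }K\to\infty.
$$

For the corrected functional, let $Z$ have density proportional to $e^{mz}$ on $[0,1]$. Then

$$
\mu_j'(m)=\mathrm{Cov}\{\mu_{j+1}(Z),Z\},\qquad\mu_j''(m)=\mathrm{Cov}\{\mu_{j+1}(Z),(Z-\mathbb EZ)^2\}.
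$$

Lemma 3.1 in one dimension gives $\|\mu_j'\|_\infty\le\|\mu_{j+1}'\|_\infty/4$ and $\|\mu_j''\|_\infty\le\|\mu_{j+1}'\|_\infty/2$. Hence $\sum_{j<p}\|\mu_j''\|_\infty\le4/3$, while $\mu_p''=2$. By (4), for every fixed $p$,

$$
|\widetilde\theta_h-\theta|\ge\frac{1-o(1)}{36K^2}.
$$

## 7 Discussion

Conditioning on a non-collider blocks a path. Under (S), conditioning on its bin damps the path's contribution to the error by a factor of order $w^2$, and these factors multiply. Recording several successive variables coarsely can therefore match the worst-case order obtained by recording one of them finely. A correction designed for one variable should not be iterated without considering the graph.

The order $2\kappa$ depends on the exact absence of shortcuts, although (2) shows that a weak shortcut contributes only in proportion to its strength. The optimality in Theorem 5.1 concerns rectangular grids and the derivative bounds in (S). Uniform bounds on higher derivatives could permit extrapolation across cells. We have not treated unbounded variables, path-specific functionals that assign different exposure levels to different mediators, or general outputs of the identification algorithm.

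---

# Supplementary Material

## A Proofs

### A.1 Lemma 2.1

(a) An indirect path ends with an edge $M_i\to Y$, and this $M_i$ is a non-collider. Between $A$ and the first discretized non-collider, and between any two consecutive ones, all observed vertices are colliders. The discretized non-colliders therefore form a route.

Conversely, given a route, concatenate paths that witness its adjacencies. The result is a walk from $A$ to $Y$ on which every visit to an $M_j$ outside the route is a collider. Delete everything before the last visit to $A$, and then erase the remaining loops. Erasing a loop at $v$ keeps one edge from each of two visits to $v$. If $v$ is an $M_j$ outside the route, both edges point into $v$, so it remains a collider. We obtain an indirect path whose discretized non-colliders all lie in the route.

(b) Suppose $u\not\sim v$, with $u,v\in\{A,M_1,\dots,M_p\}$. Every path between them contains an observed interior non-collider or the childless collider $Y$. They are thus d-separated by the other members of $\{A,M_1,\dots,M_p\}$.

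For the pair $(M_i,M_j)$, the resulting conditional independence makes the mixed derivatives of the log densities vanish. For the pair $(A,M_i)$, it gives $f_0(m_i\mid m_{-i})=f_1(m_i\mid m_{-i})$, so $r$ does not depend on $m_i$. Finally, $\mu$ depends only on the parents of $Y$. ∎

### A.2 Lemma 3.1

Let $\mathbb E_s$ and $\mathrm{Cov}_s$ be conditional on $X_{s+1},\dots,X_p$. We prove (2) for $\mathrm{Cov}_s$ and $\mathcal W_s$ by induction on $s$, allowing the measures to depend on the conditioning values. Both sides vanish for $s=0$.

The law of total covariance gives

$$
\mathrm{Cov}_s(F,G)=\mathbb E_s\,\mathrm{Cov}_{s-1}(F,G)+\mathrm{Cov}_s(\mathbb E_{s-1}F,\mathbb E_{s-1}G). \tag{S1}
$$

The first term yields the sequences in $\mathcal W_{s-1}$, since averaging their measures preserves the bounds on mass.

In the second term, $u=\mathbb E_{s-1}F$ and $v=\mathbb E_{s-1}G$ are functions of $x_s$ once the later coordinates are fixed. Writing each as an integral of its derivative gives Hoeffding's identity,

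$$
\mathrm{Cov}_s(u,v)=\iint u'(y)\,v'(z)\,\Gamma(y,z)\,dy\,dz, \tag{S2}
$$

where $\Gamma(y,z)=\mathrm{Cov}_s\{\mathbb I(X_s>y),\mathbb I(X_s>z)\}$. This kernel is nonnegative, and its integral is $\mathrm{Cov}_s(X_s,X_s)\in[\underline v_s,\overline v_s]$. Differentiation under the integral sign gives

$$
\begin{aligned}
u'&=\mathbb E_{s-1}\partial_sF+\mathrm{Cov}_{s-1}(F,\partial_sW),\\
v'&=\mathbb E_{s-1}\partial_sG+\mathrm{Cov}_{s-1}(\partial_sW,G).
\end{aligned}
$$

Since $\partial_sW\in C^1$, the induction hypothesis expands both covariances. Regard each expectation as the term of the empty sequence, with a measure of mass one.

The term $\mathbf j$ of $u'$ times the term $\mathbf j'$ of $v'$ has exactly the integrand that (2) assigns to $(\mathbf j,s,\mathbf j')$. Its measure in (S2) is the product of the two measures, integrated against $\Gamma$. This measure is nonnegative and has mass within the required bounds. ∎

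### A.3 Theorem 3.2

Apply Lemma 3.1 to (1), with $F=\log r$, $G=\mu$ and $W=(1-\lambda)\log f_1+\lambda\log f_0$. A variable confined to an interval of length $w_i$ has variance at most $w_i^2/4$. Hence

$$
|\Delta_h(c)|\le\sum_{\mathbf j\in\mathcal W_p}\rho_{j_1}H_{j_1j_2}\cdots H_{j_{k-1}j_k}L_{j_k}\prod_{l=1}^k\frac{w_{j_l}^2}{4}. \tag{S3}
$$

A nonzero term has $A\sim j_1\sim\cdots\sim j_k\sim Y$. Erasing loops shows that its entries include a route.

(a) All $w_i\le1$, so the product of squared widths in a nonzero term is at most the product over that route. The number of terms and their lengths depend only on $p$.

(b) Nonzero terms have $k\ge\kappa$. Enlarging the sum to all sequences of such lengths bounds it by $\sum_{k\ge\kappa}(w^2/4)^k\rho^\top H^{k-1}L$. Use $\rho^\top H^{k-1}L\le\|\rho\|_2\|H\|_{\mathrm{op}}^{k-1}\|L\|_2$ and sum the geometric series.

(c) A nonzero term starts at $1$, ends at $p$, and moves by steps of size one. The index $p$ occurs at most once in a member of $\mathcal W_p$. So for $p>1$ the sequence is $(\mathbf j,p)$, where $\mathbf j\in\mathcal W_{p-1}$ ends at $p-1$. By induction it is $(1,\dots,p)$. ∎

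### A.4 Theorem 3.3: the expansion

The functions $\log f_1+\lambda\log r$ are Lipschitz uniformly in $\lambda\in[0,1]$. On each cell, the tilted density and its conditional marginals are therefore within a factor $1+O(w)$ of uniform. Since $\mathrm{Var}(Z)=\min_b\mathbb E(Z-b)^2$, we may take both $\underline v_s$ and $\overline v_s$ of the form $\{1+O(w)\}w^2/12$, uniformly over cells and $\lambda$.

Sequences longer than $\kappa$ contribute $O(w^{2\kappa+2})$ to (2). Among the others, only routes of length $\kappa$ contribute, and each appears once in $\mathcal W_p$.

On such a route, $i_{l+1}\not\sim A$ for $l\ge1$, since otherwise the route could be shortened. Thus $\partial_{i_l}\partial_{i_{l+1}}\log r=0$, and $W$ may be replaced by $\log f_1$ in the integrand. By uniform continuity, evaluating all factors at any one point of the cell changes the integrand by $o(1)$, uniformly over cells. Averaging with the weights $g_{\mathcal B}$ in (1) gives (3). ∎

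### A.5 Lemma 4.1

Both $T_j$ and $\widetilde T_j$ are contractions in the supremum norm, and $\widetilde T_ju\to T_ju$ uniformly for continuous $u$. Each $\mu_j$ is $C^2$, because $\mu$ and the positive density $f_0$ are.

Expand $\mu_j$ in its last argument around each within-bin mean. The linear term averages to zero. The within-bin variance is $\{1+O(w)\}w^2/12$, as in Appendix A.4. Therefore, uniformly,

$$
(\widetilde T_j-T_j)\mu_j=-\frac{w^2}{24}\,T_j\partial_j^2\mu_j+o(w^2).
$$

Insert this into the telescoping identity

$$
\widetilde\theta_h-\theta=\sum_j\widetilde T_1\cdots\widetilde T_{j-1}(\widetilde T_j-T_j)\mu_j .
$$

Replacing the outer operators by $T_1,\dots,T_{j-1}$ costs a further $o(w^2)$ and gives (4). ∎

### A.6 Theorem 5.1

The middle inequality holds because $\phi_h$ depends only on the coarsened law. The last is Theorem 3.2(a).

For the first, fix an indirect path $\xi$. Let $i_1,\dots,i_k$ be its discretized non-colliders, in order, and let $S_0$ be its set of colliders. By Lemma 2.1(a), it suffices to obtain a gap of order $\prod_lK_{i_l}^{-2}$. We take $C$ independent of everything else.

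The construction sends a signal along $\xi$ through functions that average to zero in every bin. A second family of functions carries the values of the colliders to $Y$.

**Step 1: Two kinds of functions.** Fix a smooth $t:[0,1]\to[-1,1]$ with $t(1-x)=-t(x)$ and $t=1$ on $[0,1/3]$. Fix a nonzero smooth $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $|\varphi|,|\varphi'|\le1$.

For each $i$, divide each of $[0,1/3]$ and $[2/3,1]$ into $2K_i$ intervals of length $\ell_i=1/(6K_i)$. There are only $K_i-1$ cut points, so on each side we can choose $K_i$ intervals with no cut point in their interior. On a chosen interval with left endpoint $b$, put $\sigma_i(x)=\ell_i\varphi\{(x-b)/\ell_i\}$. Put $\sigma_i=0$ elsewhere.

Then $|\sigma_i|\le\ell_i$, $|\sigma_i'|\le1$, and $t^2=1$ on the support of $\sigma_i$. For every bin $I$ of $M_i$ and every polynomial $u$,

$$
\int_I\sigma_i\,u(t)=0,\qquad\int_0^1t=\int_0^1t\sigma_i^2=0,\qquad\int_0^1\sigma_i^2=\frac{\int\varphi^2}{108K_i^2}. \tag{S4}
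$$

**Step 2: A law on $\mathcal G$.** By (G), each $M_i$ has a child other than $A$. Choose one and call it $\mathrm{ch}(i)$. It is either $Y$ or some $M_j$. Put

$$
t_i=t(m_i),\qquad\tau_v=\prod_{i:\,\mathrm{ch}(i)=v}t_i,
$$

with empty products equal to one. Thus $\tau_v$ depends only on parents of $v$.

Let the hidden variables be independent uniform signs. Give each non-collider on $\xi$, and also $A$, a label. For a hidden variable it is $z_U=U$, and for a discretized variable it is $z_{M_i}=\sigma_i(m_i)$. For the exposure, $z_A=1$ at $a_0$ and $z_A=-1$ at $a_1$.

For a small $\eta>0$, the density of $M_i$ given its parents is

$$
\begin{cases}
1+\eta\,t_i\tau_i\,z_uz_v&\text{if }u\to M_i\leftarrow v\text{ on }\xi,\\
(1+\eta\,t_i\tau_i)(1+\eta\,z_uz_{M_i})&\text{if }M_i\text{ is a non-collider with }u\to M_i\text{ on }\xi,\\
1+\eta\,t_i\tau_i&\text{otherwise.}
\end{cases}
$$

These integrate to one by (S4). If $\xi$ begins with $A\leftarrow u$, let $A$ have conditional probabilities $(1+\eta z_Az_u)/2$. Otherwise let $A$ be a fair coin.

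Now average over the hidden signs. Each hidden sign on $\xi$ occurs in exactly two consecutive factors along the path. So on each stretch between consecutive members of $A,i_1,\dots,i_k$, only the constant term and the full product survive. Writing $x_l=\sigma_{i_l}(m_{i_l})$, the joint density of $(A,M)$ is $f^+/2$ at $a_0$ and $f^-/2$ at $a_1$, where

$$
f^\pm=f^*\,(1\pm x_1b_1)\prod_{l=2}^k(1+x_{l-1}x_lb_l),\qquad f^*=\prod_{i\notin S_0}(1+\eta\,t_i\tau_i). \tag{S5}
$$

Here $b_l=\eta^{e_l}\prod_it_i\tau_i$, with the product over the colliders on the $l$th stretch. The exponent $e_l\ge1$ counts the factors on that stretch, and $\sum_le_l\le p+1$. The function $f^*$ is a probability density.

In any term of (S5) that contains some $x_l$, the one with the largest index occurs exactly once. All other dependence on that coordinate is through $t$. By (S4), the term integrates to zero over every cell. Hence

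$$
\int_{\mathcal B}f^+=\int_{\mathcal B}f^-=\int_{\mathcal B}f^*\qquad\text{for every cell }\mathcal B. \tag{S6}
$$

In particular, $A$ is marginally fair, $f_0=f^+$ and $f_1=f^-$. Let $Y=0$ under $a_0$. Under $a_1$, let $Y$ be Bernoulli with mean

$$
\mu=\tfrac12+\eta\,\tau_Yx_k ,
$$

which depends only on parents of $Y$. Call this law $P$.

**Step 3: A second law with the same coarsened data.** Define $P'$ by keeping $A$ fair and the outcome mechanism unchanged, but setting $f_0=f_1=f^-$. The two laws agree in arm $a_1$. By (S6), they agree in arm $a_0$ after coarsening.

We check that $P'$ belongs to the model. If $\xi$ begins with an edge out of $A$, set $z_A\equiv-1$ in the mechanism that contains it.

Otherwise $\xi$ begins $A\leftarrow u_1\leftarrow\cdots\leftarrow u_s\to$ for some $s\ge1$, and no mechanism of an $M_i$ involves $A$. Conditioning on $A=a_1$ multiplies the joint density of $M$ and the hidden variables by $1+d_1z_{u_1}$, with $d_1=-\eta$. For $j<s$, (S4) shows that the mechanism of $u_j$ times $1+d_jz_{u_j}$ integrates to

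$$
1+d_{j+1}z_{u_{j+1}},\qquad d_{j+1}=\eta\,d_j\int\sigma_{u_j}^2 .
$$

Dividing by this integral gives a valid mechanism for $u_j$ and passes the factor on to $u_{j+1}$. At $u_s$, the mechanism times $1+d_sz_{u_s}$ already integrates to one. So $f^-$ is generated by mechanisms that respect $\mathcal G$, and $A$ can be drawn independently.

Each factor in (S5) is $1+O(\eta)$. Its first derivatives and mixed second derivatives are $O(\eta)$ uniformly in the $K_i$, because $|\sigma_i|,|\sigma_i'|\le1$. The first derivatives of $\mu$ are also $O(\eta)$. Thus $P,P'\in\mathcal P$ for an $\eta$ that depends only on $p$ and $\Lambda$.

**Step 4: The difference of the targets.** We have

$$
\theta(P)-\theta(P')=\int\mu\,(f^+-f^-)=2\eta\int f^*\tau_Y\,x_kx_1b_1\prod_{l=2}^k(1+x_{l-1}x_lb_l).
$$

Any term that omits one of the products $x_{l-1}x_lb_l$ contains some $x_j$ exactly once, and vanishes by (S4). This leaves

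$$
2\eta\int f^*\tau_Y\prod_{l=1}^kb_lx_l^2 . \tag{S7}
$$

Expand $f^*$. The terms of (S7) are indexed by sets $S$ with $S_0\subseteq S\subseteq\{1,\dots,p\}$. Each is a positive multiple of

$$
\int\tau_Y\prod_{i\in S}t_i\tau_i\prod_lx_l^2 .
$$

In this integral, $t_i$ has exponent $\mathbb I(i\in S)+\mathbb I(\mathrm{ch}(i)\in S\cup\{Y\})$. If $S$ is not the full set, take the last $i\notin S$ in a topological order. Its exponent is one, so the integral vanishes by (S4). For the full set, every exponent is two. Therefore

$$
\theta(P)-\theta(P')=2\eta^e\Big(\int t^2\Big)^{p-k}\prod_{l=1}^k\frac{\int\varphi^2}{108K_{i_l}^2},
$$

where $e=1+\sum_le_l+p-|S_0|\le2p+2$. The difference in $\psi$ equals this quantity, and the differences in $\gamma$ and $\beta$ equal half of it. ∎

### A.7 Theorem 3.3: a law with nonzero coefficient

Choose $\xi$ with $k=\kappa$. Take the law $P$ of Appendix A.6, built for $J$ equal-width bins per variable. It is smooth and does not depend on the number of bins $K$ in Theorem 3.3. We show that $D>0$ when $J$ is large.

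Write $x_l'=\sigma_{i_l}'(m_{i_l})$. Since $|x_l|\le1/(6J)$, the following hold up to uniform errors of order $1/J$:

$$
f_0\approx f^*,\qquad\partial_j\log r\approx2\,\mathbb I(j=i_1)\,x_1'b_1,\qquad\partial_j\mu\approx\mathbb I(j=i_\kappa)\,\eta\,\tau_Yx_\kappa' .
$$

Let $j,j'$ be consecutive entries of a shortest route. Then $j'\not\sim A$, so $\partial_{j'}r\equiv0$. Since $r$ is a strictly increasing function of $x_1b_1$, the factor $1-x_1b_1$ of $f_1$ does not depend on $m_{j'}$. With the same order of error,

$$
\partial_j\partial_{j'}\log f_1\approx\partial_j\partial_{j'}\log f^*+\sum_{l=2}^\kappa\mathbb I\big(\{j,j'\}=\{i_{l-1},i_l\}\big)\,x_{l-1}'x_l'b_l .
$$

Substitute these expressions into (3) and expand. A term that omits one of the products $x_{l-1}'x_l'b_l$ contains some $x_j'$ exactly once. Its other dependence on that coordinate is smooth and free of $J$, so integration by parts makes the term $O(1/J)$.

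The one remaining term is (S7) with $(x_l')^2$ in place of $x_l^2$. We have $\int t\,(\sigma_i')^2=0$ and $\int(\sigma_i')^2=\frac13\int(\varphi')^2$. The calculation of Step 4 therefore gives

$$
D=2\eta^e\Big(\int t^2\Big)^{p-\kappa}\Big\{\frac13\int(\varphi')^2\Big\}^\kappa+O(1/J).
$$

The first term is positive and does not depend on $J$. ∎

### A.8 Corollaries 5.3 and 5.4

By Menger's theorem, the maximum number of pairwise disjoint routes equals $\nu$. If $\prod_iK_i\le N$, one of these $\nu$ routes has $\prod_{i\in R}K_i\le N^{1/\nu}$. Hence $\omega(h)\ge N^{-2/\nu}$. The stated allocation has $\omega(h)\le\lfloor N^{1/\nu}\rfloor^{-2}\le4N^{-2/\nu}$. Theorem 5.1 now gives Corollary 5.3.

For Corollary 5.4, the two laws of Appendix A.6, with $C$ uniform, give a lower bound of order $\omega(h)$. For the term $n^{-1/2}$, take $C$, $A$ and $M$ independent and uniform, with $Y=0$ under $a_0$. Under $a_1$, compare Bernoulli outcomes with means $1/2$ and $1/2+n^{-1/2}/4$. The Kullback–Leibler divergence between the two samples is bounded, so Le Cam's two-point method applies.

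For the upper bound, put $N=\prod_iK_i$ and set empty averages to zero. Every combination $(a,c,\mathcal B)$ has probability of order $1/N$. By Chernoff's inequality, all their counts are within a factor of two of their means, except on an event of probability $O(Ne^{-c_3n/N})=O(1/n)$ for some $c_3>0$. The estimator is bounded, so this event contributes $O(1/n)$ to the mean squared error.

Let $\mu_{\mathcal B}=\mathbb E(Y\mid M\in\mathcal B,a_1,c)$, and write

$$
\widehat\theta_h(c)-\theta_h(c)=\sum_{\mathcal B}\widehat g_{\mathcal B}(\widehat\mu_{\mathcal B}-\mu_{\mathcal B})+\sum_{\mathcal B}(\widehat g_{\mathcal B}-g_{\mathcal B})\mu_{\mathcal B}.
$$

Condition on all values of $(C,A,h(M))$, outside the exceptional event. The first sum is then centered, with variance of order at most $N\cdot N^{-2}\cdot N/n=1/n$.

For the second sum, condition only on the values of $(C,A)$. It is a centered average of bounded independent variables over the stratum $(a_0,c)$. That stratum has size of order $n$ except with exponentially small probability, so the mean square is $O(1/n)$.

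Estimating the finitely many remaining means and proportions in $\phi_h$ adds $O(1/n)$. Finally, $|\phi_h-\phi|=O(\omega(h))$ by Theorem 3.2(a). ∎
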